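\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{url}

\newcommand{\Ftwo}{\ensuremath{\mathbb{F}_2}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tp}{^{\mathsf{T}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Lower Bound of 20 for $3\times3$ Matrix Multiplication with Commuting Entries over Every Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower Bound of 20 with Commuting Entries}
\institute{}
\maketitle

\begin{abstract}
Laderman's algorithm multiplies two $3\times3$ matrices with 23 multiplications. Rudich and Rousseau proved that 22 are necessary, and Tomar raised this to 23, under two conditions: the constants are integers, and the algorithm remains correct when the entries are blocks. Without the second condition these bounds are false, since Rosowski's algorithm uses 21 multiplications. The best lower bound we know of in that setting is 18, proved by Bl\"aser in 1999.

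We remove both conditions and prove a lower bound of 20. It holds for every algebraic program that computes the entries of the product as polynomials in commuting variables, with constants from any field, when additions and scalings by constants are free. The optimum is therefore 20 or 21, and we do not determine which. More generally, multiplying a $3\times n$ matrix by an $n\times3$ matrix takes at least $6n+2$ multiplications for every $n\ge2$, which is exact for $n=2$. We also prove that 21 is optimal among quadratic algorithms that, like Rosowski's, add each product to the output with a coefficient matrix of rank one. The proofs of these bounds need no computer.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Strassen's algorithm for $2\times2$ matrices saves one multiplication out of eight, and it never exchanges the order of two entries~\cite{strassen69}. It therefore stays correct when the entries are blocks, and can be applied recursively. Laderman's algorithm for $3\times3$ matrices has the same property and uses 23 multiplications~\cite{laderman76}.

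Lower bounds for such algorithms moved quickly in 2026. Over \Ftwo, Wang proved that 20 multiplications are necessary~\cite{wang20}, and then Wang~\cite{wang21} and S.~Yang et al.~\cite{syang26} proved 21. Rudich and Rousseau reached 22 and stated their theorem for all programs that meet two conditions: (1) the constants are integers, and (2) the program is correct on blocks of every size~\cite{rr26}. Tomar raised the bound to 23 under the same conditions~\cite{tomar26} (see also~\cite{optimal26}). No further improvement is possible while both conditions are kept.

An algorithm that only has to multiply matrices of numbers may use the fact that numbers commute. Winograd~\cite{winograd68} and Waksman~\cite{waksman70} showed that this saves multiplications. For $3\times3$ matrices, Makarov found an algorithm with 22~\cite{makarov86}, and Rosowski found one with 21~\cite{rosowski19}. The fewest multiplications needed when commutativity is allowed is the \emph{multiplicative complexity} of the problem. The recent bounds do not apply to it. In 1999, Bl\"aser proved that the multiplicative complexity of $3\times3$ matrix multiplication is at least 18 over every field~\cite{blaser99}. We know of no larger published bound, even for integer constants.

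We prove that it is at least 20 over every field. Thus both conditions of Rudich and Rousseau can be dropped, at the price of a smaller number. Some loss is unavoidable, because Rosowski's algorithm rules out any bound above 21. Our bound falls one short of that value.

The paper makes three contributions.
(1) We prove a lower bound of $6n+2$ for multiplying a $3\times n$ matrix by an $n\times3$ matrix, for every $n\ge2$ and every field, with commutativity and division allowed. This gives 20 for $n=3$ and the exact value 14 for $n=2$.
(2) We prove that $7n$ is the exact optimum for $n\ge2$ among quadratic algorithms whose output matrices, defined below, all have rank one. Rosowski's algorithm is optimal in this class.
(3) We record the consequences for larger formats and for programs that work on blocks of a single size.

\section{Background}
\label{sec:background}

\subsection{Decompositions}
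\label{sec:background:decompositions}

Let $K$ be a field. Let $A$ be a $3\times n$ matrix with rows $a_1,a_2,a_3$, and let $B$ be an $n\times3$ matrix with columns $b_1,b_2,b_3$, so that entry $(i,j)$ of $AB$ is $a_ib_j$. The inputs $v=(A,B)$ form a vector space $V$ of dimension $6n$. The rows and columns of a second input $v'$ are written $a'_i$ and $b'_j$.

A \emph{quadratic decomposition} with $r$ products is a polynomial identity
\begin{equation}\label{eq:decomposition}
AB=\sum_{t=1}^{r} f_t(v)\,g_t(v)\,W_t ,
\end{equation}
where $f_t$ and $g_t$ are linear forms on $V$, and each $W_t$ is a nonzero $3\times3$ matrix of constants. We call $W_t$ the \emph{output matrix} of product $t$. The decomposition is \emph{bilinear} if every $f_t$ involves only $A$ and every $g_t$ involves only $B$. In general each factor may involve both. The same definitions apply to other matrix formats.

Two examples, both due to Rosowski~\cite{rosowski19}, give the upper bounds we need. For $n=3$,
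\begin{align*}
(AB)_{ij}={}&\sum_{h\ne j}\Big[(A_{ij}+B_{hj})(A_{ih}+B_{jh})-B_{jh}B_{hj}\Big]\\
&+A_{ij}\Big(B_{jj}-\sum_{h\ne j}(B_{jh}+A_{ih})\Big).
\end{align*}
The two products in square brackets are symmetric in $j$ and $h$, so there are $9+3+9=21$ products in all. For $n=2$, put $\pi_i=A_{i1}(B_{11}+A_{i2})$. Then
\begin{align*}
(AB)_{i1}&=\pi_i+A_{i2}(B_{21}-A_{i1}),\\
(AB)_{ij}&=(A_{i1}+B_{2j})(A_{i2}+B_{11}+B_{1j})-\pi_i-B_{2j}(B_{11}+B_{1j})\qquad(j\ge2),
\end{align*}
which takes $3+3+6+2=14$ products. In both examples every output matrix has rank one.

\subsection{Test Matrices}
\label{sec:background:tests}

We study a decomposition through linear combinations of its nine outputs. For a $3\times3$ matrix $T$, called a \emph{test matrix}, define
\[
w_t(T)=\sum_{i,j}T_{ij}(W_t)_{ij},\qquad
\beta_T(v,v')=\sum_{i,j}T_{ij}\,(a_ib'_j+a'_ib_j).
\]
Put $q_t(v,v')=f_t(v)g_t(v')+g_t(v)f_t(v')$. Evaluating~\eqref{eq:decomposition} at $v+v'$ and subtracting its values at $v$ and $v'$ gives
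\begin{equation}\label{eq:polar}
\beta_T=\sum_{t=1}^r w_t(T)\,q_t .
\end{equation}
This step involves no division by 2, so it holds in every characteristic. The form $\beta_T$ has rank $2n\rank T$, and each $q_t$ has rank at most 2.

If $P$ and $Q$ are invertible, then $AB=P\big((P^{-1}A)(BQ^{-1})\big)Q$. So there is a decomposition with the same number of products and with output matrices $PW_tQ$. We call this a \emph{change of bases}. In particular, for any two bases $u_1,u_2,u_3$ and $\varphi_1,\varphi_2,\varphi_3$ of $K^3$, we may replace every $W_t$ by the matrix with entries $u_i\tp W_t\varphi_j$. We write $e_i$ for the standard basis vectors and $E_{ij}$ for the matrix units.

\section{What Is Claimed and How to Check It}
\label{sec:claims}

A \emph{program over $K$} is a list of steps. A step reads an input entry or a constant from $K$, adds or subtracts two earlier values, scales an earlier value by a constant, multiplies two earlier values, or divides an earlier value by a nonzero one. Values are rational functions in the input entries, which are commuting variables. The \emph{cost} is the number of multiplication and division steps. The program is \emph{correct} if every entry of $AB$ occurs among its values. Let $L_K(k,n,l)$ be the least cost of a correct program for a $k\times n$ matrix $A$ and an $n\times l$ matrix $B$.

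For a program without divisions over an infinite field, correctness is the same as returning the right answer on every input. Over a finite field it is the stronger requirement of a polynomial identity.

\begin{theorem}\label{thm:main}
For every field $K$ and every $n\ge2$, we have $L_K(3,n,3)\ge 6n+2$. In particular,
\[
20\le L_K(3,3,3)\le 21 \qquad\text{and}\qquad L_K(3,2,3)=14 .
\]
\end{theorem}

\begin{theorem}\label{thm:rankone}
For every field $K$ and every $n\ge2$, the fewest products in a quadratic decomposition~\eqref{eq:decomposition} whose output matrices all have rank one is exactly $7n$.
\end{theorem}

The proof has four stages. Section~\ref{sec:programs} turns a program into a quadratic decomposition. Section~\ref{sec:quotient} attaches to the decomposition a space $\cE$ whose dimension measures the number of products, and proves Theorem~\ref{thm:rankone}. Section~\ref{sec:two} shows that if two output matrices are suitably placed, then the other products alone number at least $6n$. Section~\ref{sec:ranks} finds such a pair, or treats the decomposition directly, according to the ranks of the output matrices. Neither theorem depends on a computer-assisted result.

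\section{Programs and Decompositions}
\label{sec:programs}

The following reduction is standard~\cite{strassen73,bcs97}. We include its short proof.

\begin{lemma}\label{lem:program}
A correct program over $K$ of cost $r$ yields a quadratic decomposition with at most $r$ products over the algebraic closure of $K$.
\end{lemma}

\begin{proof}
Over the algebraic closure, choose an input $(A_0,B_0)$ at which every value is defined and every divisor is nonzero. Expand each value $x$ as a power series around this input, and write $x_i$ for its part of degree $i$. If $z=xy$, then $z_2=x_0y_2+x_2y_0+x_1y_1$. If $z=x/y$, then $z_2=(x_2-z_0y_2-z_1y_1)/y_0$. So each step that has a cost introduces one product of two linear forms. By induction, the degree-two part of every value is a linear combination of these $r$ products. The degree-two part of $(A_0+A)(B_0+B)$ is $AB$. Discarding the products whose output matrix is zero gives~\eqref{eq:decomposition}. \qed
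\end{proof}

From here to the end of Section~\ref{sec:ranks}, $K$ is algebraically closed and we fix a decomposition~\eqref{eq:decomposition}.

\section{The Quotient Space}
\label{sec:quotient}

\subsection{Construction}

Write $\beta=\beta_{E_{11}}$, so that $\beta(v,v')=a_1b'_1+a'_1b_1$. We have $V=V_0\oplus V_1$, where
\[
V_0=\{v: a_2=a_3=0,\ b_2=b_3=0\},\qquad V_1=\{v: a_1=0,\ b_1=0\}.
\]
The radical of $\beta$ is $V_1$, of dimension $4n$, and $\beta$ is nondegenerate on $V_0$.

Let $\cT$ be the span of $E_{11},E_{12},E_{13},E_{21},E_{31}$. This is the tangent space at $E_{11}$ to the matrices of rank one. For $T\in\cT$ and $v\in V_1$, let $s_Tv\in V_0$ be the input whose first row of $A$ is $T_{21}a_2+T_{31}a_3$ and whose first column of $B$ is $T_{12}b_2+T_{13}b_3$. The definition of $\beta_T$ gives
\begin{equation}\label{eq:s}
\beta_T(v,v')=\beta(s_Tv,v')\qquad(T\in\cT,\ v\in V_1,\ v'\in V).
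\end{equation}
In particular, $\beta_T$ vanishes on $V_1\times V_1$ for every $T\in\cT$.

Split the products into two sets:
\[
S=\{t: w_t(E_{11})\ne0\},\qquad Z=\{t: w_t(E_{11})=0\}.
\]
Give $M=(K^2)^S$ the nondegenerate symmetric form
\[
(x,y)=\sum_{t\in S}w_t(E_{11})\,(x_{t1}y_{t2}+x_{t2}y_{t1}),
\]
and define $\iota:V\to M$ by $\iota v=(f_t(v),g_t(v))_{t\in S}$. For a test matrix $T$, let $D_T$ act on copy $t$ of $K^2$ as the scalar $w_t(T)/w_t(E_{11})$. These operators commute and are self-adjoint. By~\eqref{eq:polar},
\begin{equation}\label{eq:D}
(D_T\iota v,\iota v')=\beta_T(v,v')-\sum_{t\in Z}w_t(T)\,q_t(v,v').
\end{equation}

Taking $T=E_{11}$ gives $(\iota v,\iota v')=\beta(v,v')$. So $N=\ker\iota$ lies in $V_1$, and the radical of $\iota V$ is $\iota V_1$. Put $d=\dim N$ and
\[
\cE=(\iota V)^\perp/\iota V_1 .
\]
The form on $M$ induces a nondegenerate form on $\cE$. Since $\dim\iota V=6n-d$ and $\dim\iota V_1=4n-d$,
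\begin{equation}\label{eq:dim}
\dim\cE=2|S|-10n+2d .
\end{equation}

\subsection{Two Identities}

Say that $v\in V_1$ is \emph{compatible} with $T\in\cT$ if every $t\in Z$ satisfies $w_t(T)=0$ or $f_t(v)=g_t(v)=0$. In that case~\eqref{eq:s} and~\eqref{eq:D} show that $D_T\iota v-\iota s_Tv$ lies in $(\iota V)^\perp$. Let $p_Tv$ be its class in $\cE$. This formula is linear in $v$ and in $T$. If $v$ is compatible with $T$ and $v'$ is compatible with $T'$, then the two parts are orthogonal, and so
\begin{equation}\label{eq:split}
(D_T\iota v,D_{T'}\iota v')=\beta(s_Tv,s_{T'}v')+(p_Tv,p_{T'}v').
\end{equation}

For $T,T'\in\cT$, define an alternating form on $V_1$ by
\[
\omega_{T,T'}(v,v')=\beta(s_{T'}v,s_Tv')-\beta(s_Tv,s_{T'}v').
\]
This form is explicit and does not depend on the decomposition.

\begin{lemma}\label{lem:commutator}
If $v$ and $v'$ are both compatible with both $T$ and $T'$, then
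\[
\omega_{T,T'}(v,v')=(p_Tv,p_{T'}v')-(p_{T'}v,p_Tv').
\]
\end{lemma}

\begin{proof}
The operators $D_T$ and $D_{T'}$ commute and are self-adjoint. So the left side of~\eqref{eq:split} does not change when $T$ and $T'$ are exchanged. Subtract the two versions of~\eqref{eq:split}. \qed
\end{proof}

\begin{lemma}\label{lem:minor}
Let $i,j\in\{2,3\}$. Suppose that $w_t$ vanishes at $E_{1j}$, $E_{i1}$ and $E_{ij}$ for every $t\in Z$. Suppose also that for every $t\in S$, the submatrix of $W_t$ on rows $1,i$ and columns $1,j$ is singular. Then
\[
(p_{E_{1j}}v,\;p_{E_{i1}}v')=a_ib'_j\qquad\text{for all }v,v'\in V_1 .
\]
\end{lemma}

\begin{proof}
The second hypothesis says that $D_{E_{1j}}D_{E_{i1}}=D_{E_{ij}}$. By~\eqref{eq:D} and the first hypothesis,
\[
(D_{E_{1j}}\iota v,D_{E_{i1}}\iota v')=\beta_{E_{ij}}(v,v')=a_ib'_j+a'_ib_j .
\]
Also $\beta(s_{E_{1j}}v,s_{E_{i1}}v')=a'_ib_j$. Now apply~\eqref{eq:split}. \qed
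\end{proof}

\subsection{Output Matrices of Rank One}

\begin{proof}[of Theorem~\ref{thm:rankone}]
Every $n\ge2$ is a sum of 2s and 3s. Splitting the inner dimension accordingly and using the examples of Section~\ref{sec:background:decompositions} gives a decomposition with $7n$ products and output matrices of rank one.

For the lower bound we may extend the field. Choose $u$ and $\varphi$ with $u\tp W_t\varphi\ne0$ for every $t$, and make them the first vectors of two bases. Then $Z$ is empty, so $\iota v=0$ implies $\beta_T(v,\cdot)=0$ for all $T$, and hence $d=0$. Lemma~\ref{lem:minor} applies to all $i,j\in\{2,3\}$. For $v_2,v_3,v'_2,v'_3\in V_1$ it gives
\[
\Big(\sum_{j=2}^3p_{E_{1j}}v_j,\ \sum_{i=2}^3p_{E_{i1}}v'_i\Big)=\sum_{i,j\in\{2,3\}}a_i(v_j)\,b_j(v'_i).
\]
The right side is a bilinear pairing of rank $4n$ between two copies of $V_1\oplus V_1$. The left side factors through $\cE$. So $\dim\cE\ge4n$, and~\eqref{eq:dim} gives $2r\ge14n$. \qed
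\end{proof}

\section{Removing Two Products}
\label{sec:two}

\subsection{The Counting Lemma}

Put $X=E_{12}+E_{21}$ and $Y=E_{13}+E_{31}$. Then
\[
\omega(v,v'):=\omega_{X,Y}(v,v')=a_3b'_2+a'_2b_3-a_2b'_3-a'_3b_2 ,
\]
which is nondegenerate on $V_1$. If every input in $V_1$ were compatible with $X$ and $Y$, Lemma~\ref{lem:commutator} and~\eqref{eq:dim} would give $|S|\ge6n$ at once. The next lemma also allows products that vanish at $E_{11}$ but not at $Y$. It shows that they make up for whatever is lost from $S$.

\begin{lemma}\label{lem:count}
Suppose that
\begin{enumerate}
\item[(a)] $w_t(X)=0$ for every $t\in Z$, and
\item[(b)] $Z$ contains two products, say $1$ and $2$, such that $w_1$ and $w_2$ both vanish at $Y$ and at some matrix $H\in E_{23}+E_{32}+\cT$.
\end{enumerate}
Then $r\ge6n+2$.
\end{lemma}

\begin{proof}
Let $Z'=Z\setminus\{1,2\}$, and define $\iota':V\to(K^2)^{Z'}$ by $\iota'v=(f_t(v),g_t(v))_{t\in Z'}$. Let $U=V_1\cap\ker\iota'$, and let $c=\dim\iota'V_1$, so that $U$ has codimension $c$ in $V_1$. Every vector of $U$ is compatible with $X$ and $Y$. Lemma~\ref{lem:commutator} therefore gives
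\begin{equation}\label{eq:rankU}
\rank(\omega|_U)\le2\dim\cE .
\end{equation}

\emph{The kernel $N$.} If $v\in N$, then~\eqref{eq:D} reads
\begin{equation}\label{eq:kernel}
\beta_T(v,\cdot)=\sum_{t\in Z}w_t(T)\,q_t(v,\cdot)
\end{equation}
for every test matrix $T$. We use this for three choices of $T$.

For $T=X$, the right side is zero by (a). By~\eqref{eq:s} we get $s_Xv=0$, that is, $a_2=0$ and $b_2=0$. Hence $\omega$ vanishes on $N\times N$.

For $T=Y$, only the products in $Z'$ contribute. If $v\ne0$, then $a_3$ or $b_3$ is nonzero, so $\beta_Y(v,\cdot)\ne0$. Hence $N\cap U=0$.

For $T=H$, again only $Z'$ contributes, so $\beta_H(v,v')=0$ for all $v'\in U$. Since $a_2=0$ and $b_2=0$, every $v'\in V_1$ satisfies
\[
\beta_H(v,v')=a_3b'_2+a'_2b_3=\omega(v,v').
\]
Hence $\omega$ vanishes on $N\times U$.

\emph{Counting $S$.} We have shown that $U\oplus N$ has codimension $c-d$ in $V_1$, and that $N$ lies in the radical of $\omega$ on $U\oplus N$. Restricting a form to a subspace lowers its rank by at most twice the codimension. Therefore
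\[
\rank(\omega|_U)=\rank(\omega|_{U\oplus N})\ge4n-2(c-d).
\]
With~\eqref{eq:rankU} this gives $\dim\cE\ge2n-c+d$. By~\eqref{eq:dim},
\begin{equation}\label{eq:S}
2|S|\ge12n-c-d .
\end{equation}

\emph{Counting $Z'$.} Give $(K^2)^{Z'}$ the nondegenerate form
\[
\langle x,y\rangle=\sum_{t\in Z'}(x_{t1}y_{t2}+x_{t2}y_{t1}).
\]
For $v\in N$, let $\lambda(v)$ be obtained from $\iota'v$ by multiplying component $t$ by $w_t(Y)$. By~\eqref{eq:kernel}, $\langle\lambda(v),\iota'v'\rangle=\beta_Y(v,v')$ for all $v'\in V$. So $\lambda$ is injective, and its image is orthogonal to $\iota'V_1$. These two subspaces have dimensions $d$ and $c$, so $2|Z'|\ge c+d$.

Adding this to~\eqref{eq:S} gives $|S|+|Z'|\ge6n$. Finally, $r=|S|+|Z'|+2$. \qed
\end{proof}

\subsection{Pairs of Output Matrices}

We now give three situations in which a change of bases produces the hypotheses of Lemma~\ref{lem:count}. The numbering of the products is arbitrary throughout.

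\begin{lemma}\label{lem:regular}
Suppose there are $u,\varphi\in K^3$ such that $u\tp W_1\varphi=u\tp W_2\varphi=0$, the vectors $W_1\varphi$ and $W_2\varphi$ are independent, and the vectors $W_1\tp u$ and $W_2\tp u$ are independent. Then $r\ge6n+2$.
\end{lemma}

\begin{proof}
For $x\in K^3$, let $\Phi(x)$ be the cross product of $W_1\tp x$ and $W_2\tp x$, and put $h_t(x)=x\tp W_t\Phi(x)$. The polynomials $h_1$ and $h_2$ are identically zero. The vector $\Phi(u)$ is a nonzero multiple of $\varphi$. So the set of $x$ for which $W_1\Phi(x)$ and $W_2\Phi(x)$ are independent is nonempty and Zariski open. Choose $u_1$ in this set so that $h_t(u_1)=0$ only when $h_t$ is identically zero, and put $\varphi_1=\Phi(u_1)$.

Choose $u_2$ and $u_3$ with $u_i\tp W_t\varphi_1=\delta_{i,t+1}$ for $t=1,2$. Then $u_1,u_2,u_3$ is a basis. For $i=2,3$, let $\varphi_i$ be the derivative of $\Phi$ at $u_1$ in the direction $u_i$. Whenever $h_t$ is identically zero, differentiating it gives
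\begin{equation}\label{eq:derivative}
u_i\tp W_t\varphi_1+u_1\tp W_t\varphi_i=0\qquad(i=2,3).
\end{equation}
For $t=1,2$ this says that $u_1\tp W_t\varphi_i=-\delta_{i,t+1}$. Since $u_1\tp W_t\varphi_1=0$ and $\varphi_1\ne0$, the vectors $\varphi_1,\varphi_2,\varphi_3$ also form a basis.

Change to these two bases. Now $Z$ consists of the $t$ for which $h_t$ is identically zero, and~\eqref{eq:derivative} says that $w_t(X)=w_t(Y)=0$ for all $t\in Z$. The forms $w_1$ and $w_2$ are independent on the span of $E_{21}$ and $E_{31}$. So we can add a matrix from that span to $E_{23}+E_{32}$ to obtain an $H$ at which both vanish. Lemma~\ref{lem:count} applies. \qed
\end{proof}

\begin{lemma}\label{lem:normal}
Suppose that $\rank W_1\ge2$. After a change of bases, we have $W_1=E_{12}-E_{21}+\varepsilon E_{33}$ for some $\varepsilon\in K$, and $Z$ consists exactly of the $t$ for which $W_t$ is a multiple of $W_1$. If there is such a $t\ne1$, then $r\ge6n+2$.
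\end{lemma}

\begin{proof}
The polynomial $u\tp W_1\varphi$ is irreducible, because $W_1$ has rank at least 2. So another form $u\tp W_t\varphi$ vanishes on its whole zero set only if $W_t$ is a multiple of $W_1$. Since that zero set is irreducible, it contains a point $(u_1,\varphi_1)$ with $W_1\varphi_1\ne0$ and $W_1\tp u_1\ne0$ at which only the multiples of $W_1$ vanish.

Choose $\varphi_2$ and $u_2$ with $u_1\tp W_1\varphi_2=1$ and $u_2\tp W_1\varphi_1=-1$. Add a multiple of $u_1$ to $u_2$ to make $u_2\tp W_1\varphi_2=0$. The resulting $2\times2$ block is invertible, so both bases can be completed to make $W_1$ block diagonal. This gives the stated form.

In this form, $w_1$ vanishes at $X$, $Y$ and $E_{23}+E_{32}$. So does $w_t$ for every $t\in Z$. If $|Z|\ge2$, Lemma~\ref{lem:count} applies. \qed
\end{proof}

\begin{lemma}\label{lem:conic}
Suppose that $W_1=I$ and $W_2=\lambda I+R$, where $R$ has rank one and $\tr R\ne0$. Then $r\ge6n+2$.
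\end{lemma}

\begin{proof}
The matrix $R$ is diagonalizable, so after conjugating we may assume that $R=\gamma E_{33}$. Multiply every output matrix on the right by $E_{12}-E_{21}+E_{33}$. This gives
\[
W_1=E_{12}-E_{21}+E_{33},\qquad W_2=\lambda W_1+\gamma E_{33}.
\]
Both $w_1$ and $w_2$ vanish on the curve
\[
T(\sigma)=(e_1+\sigma e_2)(e_1+\sigma e_2)\tp=E_{11}+\sigma X+\sigma^2E_{22}.
\]
Choose $\sigma_0$ so that $w_t(T(\sigma_0))=0$ only when $w_t$ vanishes on the whole curve. With $P=I+\sigma_0E_{21}$, replace each $W_t$ by $P\tp W_tP$. This fixes $W_1$ and $W_2$, and it shifts the parameter of the curve by $\sigma_0$. So we may assume that $\sigma_0=0$.

Now every $w_t$ with $t\in Z$ vanishes on the whole curve, and hence at $X$. Also $w_1$ and $w_2$ vanish at $Y$ and at $E_{23}+E_{32}$. Lemma~\ref{lem:count} applies. \qed
\end{proof}

\section{The Ranks of the Output Matrices}
\label{sec:ranks}

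\subsection{An Output Matrix of Rank Two}

\begin{proposition}\label{prop:two}
If some output matrix has rank two, then $r\ge6n+2$.
\end{proposition}

\begin{proof}
Suppose that $r\le6n+1$. By Lemma~\ref{lem:normal}, we may assume that $W_1=E_{12}-E_{21}$ and $Z=\{1\}$.

First suppose that some $W_t$ has an invertible submatrix on rows $1,3$ and columns $1,3$. On the plane spanned by $e_1$ and $e_3$, the relation $u\tp W_t\varphi=0$ is then a bijection between lines $Ku$ and lines $K\varphi$. Choose such a pair with neither line equal to $Ke_3$. We have $u\tp W_1\varphi=0$, and $W_1\varphi$ and $W_1\tp u$ are nonzero multiples of $e_2$. Neither $W_t\varphi$ nor $W_t\tp u$ is a multiple of $e_2$, because the submatrix is invertible. Lemma~\ref{lem:regular} gives $r\ge6n+2$, a contradiction.

So all of these submatrices are singular. Put $F=E_{13}$ and $G=E_{31}$. The form $w_1$ vanishes at $X$, $F$, $G$ and $E_{33}$. Hence every $v\in V_1$ is compatible with every combination of $X$, $F$ and $G$, and Lemma~\ref{lem:minor} gives
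\begin{equation}\label{eq:FG}
(p_Fv,p_Gv')=a_3b'_3\qquad(v,v'\in V_1).
\end{equation}
If $v\in N$, then~\eqref{eq:s} and~\eqref{eq:D} give $s_Xv=s_Fv=s_Gv=0$, so $v=0$. Thus $d=0$, and~\eqref{eq:dim} gives $\dim\cE=2(r-1)-10n\le2n$.

Fix $\nu\in\{0,1\}$. Put $X_\nu=X+\nu G$ and $\tilde a=a_2+\nu a_3$. Then
\[
\omega_{X_\nu,F}(v,v')=\tilde a'b_3-\tilde a\,b'_3,\qquad
\omega_{X_\nu,G}(v,v')=a_3b'_2-a'_3b_2 .
\]
Use the coordinates $(\tilde a,b_3)$ and $(a_3,b_2)$ to write $V_1$ as a direct sum of two spaces of dimension $2n$. The first form is a nondegenerate form on the first summand, and the second form is a nondegenerate form on the second.

Let $L\subseteq V_1$ be the kernel of $p_{X_\nu}$, so that $\dim L\ge4n-\dim\cE\ge2n$. By Lemma~\ref{lem:commutator}, both forms vanish on $L\times L$. So the projection of $L$ to each summand is totally isotropic, and has dimension at most $n$. It follows that $\dim L=2n$, that $p_{X_\nu}$ maps $V_1$ onto $\cE$, and that $L$ is the direct sum of its two projections. In particular,
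\[
L'=\{v\in L:\tilde a=0,\ b_3=0\}
\]
has dimension $n$.

Let $v\in L'$. For every $v'\in V_1$ we have $\omega_{X_\nu,F}(v,v')=0$, so Lemma~\ref{lem:commutator} gives $(p_Fv,p_{X_\nu}v')=0$. Since $p_{X_\nu}$ is onto, $p_Fv=0$. Now~\eqref{eq:FG} gives $a_3=0$, and therefore also $a_2=0$. By its dimension, $L'$ is the whole space $\mathcal B$ of inputs in which only $b_2$ may be nonzero.

This holds for both values of $\nu$. So $p_X$ and $p_X+p_G$ both vanish on $\mathcal B$, and hence so does $p_G$. By Lemma~\ref{lem:commutator}, $\omega_{X,G}(v,v')=0$ for all $v\in\mathcal B$ and $v'\in V_1$. But this value is $-a'_3b_2$, which is not identically zero. This is a contradiction. \qed
\end{proof}

\subsection{An Invertible Output Matrix}

\begin{proposition}\label{prop:three}
If some output matrix is invertible, then $r\ge6n+2$.
\end{proposition}

\begin{proof}
Suppose that $r\le6n+1$. By Proposition~\ref{prop:two}, every output matrix has rank one or three. We first show the following.
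\begin{quote}
$(*)$ If $W_h$ is invertible and $t\ne h$, then $W_t=\lambda W_h+R$ for some $\lambda\in K$ and some $R$ of rank one with $\tr(W_h^{-1}R)=0$.
\end{quote}
This statement is invariant under changes of bases, so we may assume that $W_h=I$.

Suppose that $W_t$ has a cyclic vector $\varphi$. Choose $u$ with $u\tp\varphi=u\tp W_t\varphi=0$ and $u\tp W_t^2\varphi=1$. The vectors $\varphi$ and $W_t\varphi$ are independent. So are $u$ and $W_t\tp u$, because $u\ne0$ and they pair with $W_t\varphi$ to give 0 and 1. Lemma~\ref{lem:regular} then contradicts $r\le6n+1$.

So $W_t$ has no cyclic vector, and one of its eigenspaces has dimension at least 2. That is, $W_t=\lambda I+R$ with $\rank R\le1$. Lemma~\ref{lem:normal} excludes $R=0$, and Lemma~\ref{lem:conic} excludes $\tr R\ne0$. This proves $(*)$.

Now normalize $W_1=I$. A matrix of rank one and trace zero has square zero, so $\lambda I+R$ in $(*)$ is invertible exactly when $\lambda\ne0$. There are two cases.

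\emph{No other output matrix is invertible.} Then $(*)$ gives $w_t(I)=\tr W_t=0$ for all $t\ne1$. By~\eqref{eq:polar}, $\beta_I=w_1(I)q_1$ has rank at most 2. But $\beta_I$ has rank $6n$, a contradiction.

\emph{Another output matrix $W_2$ is invertible.} By $(*)$, and after moving a scalar into $f_2$, we have $W_2=I+R$, where $R$ has rank one, $\tr R=0$ and $R^2=0$. Thus $W_2^{-1}=I-R$. We claim that $\tr(RW_t)=0$ for every $t$. This is clear for $t=1,2$. For any other $t$, apply $(*)$ twice:
\[
W_t=\lambda I+R_1=\mu(I+R)+R_2,\qquad \tr R_1=0,\qquad\tr\big((I-R)R_2\big)=0,
\]
where $R_1$ and $R_2$ have rank one. The matrix $(\lambda-\mu)I-\mu R=R_2-R_1$ has rank at most 2. Since $R$ is nilpotent, this forces $\lambda=\mu$. Then $R_2=R_1-\mu R$ has trace zero, so $\tr(RR_2)=0$. Therefore
\[
\tr(RW_t)=\mu\tr(R+R^2)+\tr(RR_2)=0,
\]
which proves the claim.

The claim says that every $w_t$ vanishes at the nonzero test matrix $R\tp$. By~\eqref{eq:polar}, $\beta_{R\tp}=0$. But this form has rank $2n$, a contradiction. \qed
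\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:program}, it is enough to bound the number $r$ of products in a quadratic decomposition over an algebraically closed field. If every output matrix has rank one, Theorem~\ref{thm:rankone} gives $r\ge7n\ge6n+2$, because $n\ge2$. Otherwise Proposition~\ref{prop:two} or Proposition~\ref{prop:three} gives $r\ge6n+2$. The upper bounds 21 and 14 are the examples of Section~\ref{sec:background:decompositions}. \qed
\end{proof}

\section{Sources and Contributions}
\label{sec:sources}

\subsection{The Literature Used}

The question comes from the two conditions in the theorem of Rudich and Rousseau, who note that Rosowski's algorithm lies outside its scope~\cite{rr26}. Deriving lower bounds from commutators goes back to Strassen~\cite{strassen83}. Bl\"aser proved the bound $\frac52n^2-3n$ for the multiplicative complexity of $n\times n$ matrix multiplication~\cite{blaser01}, which is below 18 when $n=3$. Removing products by restricting the problem is the substitution method~\cite{pan66,hk71}.

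The closest earlier technique is Shitov's~\cite{shitov26}, as presented and extended by J.~Yang~\cite{jyang26} and by Tsyganov et al.~\cite{tsyganov26}. They normalize a bilinear decomposition at a generic matrix of rank one, and then use the commutativity of the resulting diagonal operators on a quotient space. Their results concern bilinear algorithms for formats with one dimension equal to 2. Section~\ref{sec:quotient} adapts this idea. Theorem~\ref{thm:rankone} is a quadratic counterpart of the rank-sum lemma of S.~Yang et al.~\cite{syang26}.

\subsection{What Is Added Here}

We run the normalization on the output side, where the polarized identity~\eqref{eq:polar} makes it available for quadratic algorithms. We then normalize at a special matrix of rank one, chosen so that two products vanish on a whole tangent plane. At such a matrix other products may vanish as well, and $\iota$ may have a kernel. Lemma~\ref{lem:count} shows that, under its hypotheses, these two effects cost nothing. Propositions~\ref{prop:two} and~\ref{prop:three} handle the decompositions in which no suitable pair of products is available.

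\section{Results}
\label{sec:results}

Theorem~\ref{thm:main} extends to larger formats by the standard substitution argument.

\begin{corollary}\label{cor:formats}
For every field $K$, all $k,l\ge3$ and all $n\ge2$, we have $L_K(k,n,l)\ge(k+l)n+2$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:program} holds for every format, with the same proof. So take a quadratic decomposition, and suppose that $k>3$. We eliminate the $n$ variables in the last row of $A$, one at a time.

Suppose that a variable $A_{kj}$ has not yet been eliminated. Output $(k,1)$ still contains the monomial $A_{kj}B_{j1}$ with coefficient 1, so some factor of a remaining product involves $A_{kj}$. Substitute for $A_{kj}$ the linear form in the other variables that makes this factor zero. This removes at least one product.

After $n$ steps we have removed at least $n$ products, and the first $k-1$ rows of the output are unchanged. The same argument removes a column of $B$. Repeat until $k=l=3$, and apply the bound $6n+2$ for quadratic decompositions. \qed
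\end{proof}

Table~\ref{tab:results} compares these bounds with Bl\"aser's bound $kn+nl+k-n+l-3$, which holds for $2\le k\le l$~\cite{blaser99}. The bound of Corollary~\ref{cor:formats} is the larger of the two when $n\ge k+l-4$.

\begin{table}[htb]
\centering
\setlength{\tabcolsep}{8pt}
\begin{tabular}{c|c|c|c}
\hline
$(k,n,l)$ & Bl\"aser~\cite{blaser99} & this paper & upper bound~\cite{waksman70,rosowski19}\\
\hline
$(3,2,3)$ & 13 & 14 & 14\\
$(3,3,3)$ & 18 & 20 & 21\\
$(3,4,3)$ & 23 & 26 & 28\\
$(4,4,4)$ & 33 & 34 & 46\\
\hline
\end{tabular}
\medskip
\caption{Lower and upper bounds on the multiplicative complexity $L_K(k,n,l)$, valid over every field.}
\label{tab:results}
\end{table}

We close by returning to the programs of Rudich and Rousseau, which have integer constants and no divisions. Their theorem asks for correctness on real blocks of every size. A single size is enough for a lower bound. The case $m\ge2$ below is a routine consequence of Tomar's computer-assisted theorem, which states that every bilinear decomposition of $3\times3$ matrix multiplication with integer coefficients has at least 23 products~\cite{tomar26}. The case $m=1$ is the new one.

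\begin{corollary}\label{cor:blocks}
Fix $m\ge1$. Consider a program with integer constants and no divisions that correctly multiplies $3\times3$ grids of real $m\times m$ blocks. It uses at least 20 multiplications if $m=1$, and at least 23 if $m\ge2$.
\end{corollary}

\begin{proof}
For $m=1$, apply Theorem~\ref{thm:main} with $K=\mathbb R$. For $m\ge2$, run the program on noncommuting variables. The difference between an output and the correct entry vanishes on real $m\times m$ matrices. Scaling all inputs by a real parameter shows that its degree-two part $\sum c_{xy}\,xy$ vanishes there too.

Setting $x=I$ and all other variables to zero gives $c_{xx}=0$. Setting $x=E_{11}$, $y=E_{12}$ and all other variables to zero then gives $c_{xy}=0$. So, as in Lemma~\ref{lem:program}, identity~\eqref{eq:decomposition} holds in noncommuting variables, with integer coefficients and at most one product per multiplication step. Keeping only the monomials with an entry of $A$ on the left and an entry of $B$ on the right gives a bilinear decomposition. Tomar's theorem applies. \qed
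\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Every algebraic program that multiplies two $3\times3$ matrices over a field needs at least 20 multiplications or divisions. The program may use arbitrary constants from the field, and it does not have to work on blocks. This narrows the range for the multiplicative complexity from 18--21 to 20--21.

We have not decided whether 20 multiplications suffice. By Theorem~\ref{thm:rankone}, a quadratic decomposition with 20 products would need an output matrix of rank at least two, unlike Rosowski's. The bound $6n+2$ is attained at $n=2$, so a proof of 21 would have to use a property that distinguishes $n=3$ from $n=2$.

\end{document}
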